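\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}

\begin{document}
\title{Edge Service Placement with Overlapping Coverage: An Approximation Scheme in Time $N^{o(\log N)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service provider rents at most $b$ of $N$ base stations. Every user joins the rented station with the best channel, and the profit depends on both the user and the station. The bandit algorithm of Chen, Xu, Ren and Zhou solves this problem in each time slot by listing all subsets of each group of overlapping stations, which takes exponential time. We give a deterministic $(1-\epsilon)$-approximation for planar networks in which channel gains are determined by distance. The station density, the antenna heights and the nonnegative profits are arbitrary. For fixed $\epsilon$, the running time is $N^{(\log N)^{7/8+o(1)}}$ times a polynomial in the input size. The standard method for such geometric problems stores separators of at least logarithmically many objects, and so has an exponent of order at least $\log N$. We go below this by building separators from virtual stations with short names, and by using an entropy argument to show that such separators are usually available. When stations and users are placed freely in three dimensions, the problem is APX-hard. Finally, we combine the scheme with optimistic demand estimates and obtain sublinear regret against a $(1-\epsilon)$ fraction of the oracle utility.
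\end{abstract}

\section{Introduction}
Shared edge platforms let an Application Service Provider (ASP) rent computing resources at small-cell base stations (SBSs), close to its users. An ASP can afford only some of the SBSs, so it has to decide where its service should run. Chen, Xu, Ren and Zhou \cite{CXRZ} modeled this decision as a contextual combinatorial bandit problem. If the cells are disjoint, the decision in each time slot is easy once the demand has been estimated: the ASP rents the $b$ most profitable SBSs.

Dense networks have overlapping cells, and each user joins the rented SBS with the best channel. For this case, the algorithm SEEN-O of \cite{CXRZ} lists every subset of every connected component of the overlap graph and solves a knapsack problem over these subsets. A connected network of $N$ SBSs gives $2^N-1$ items. Computation is therefore an obstacle even when the demand is known exactly.

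Two features make the problem difficult. First, renting an additional SBS can lower the utility, because a slow server may draw users away from a fast one. The utility is neither monotone nor submodular. Second, the number of SBSs that a user can reach is not bounded, so cutting the map into small squares does not produce small subproblems.

The standard tool for such problems in the plane is recursive separation \cite{AHW,MRR,PLW}. One guesses a closed curve that splits the optimal solution evenly and destroys little of it, and recurses on both sides. A curve defined by $k$ objects loses about a $1/k$ fraction of the profit, and the recursion has logarithmic depth. Thus $k$ must be about $\epsilon^{-1}\log N$. Naming these objects takes $\epsilon^{-1}\log^2N$ bits, which leads to a running time of $N^{\Omega(\log N)}$.

In this paper, we show that for fixed $\epsilon$ about $\log^{15/8}N$ bits are enough. The result is an algorithm called SPACE (Service Placement with Abbreviated Cut Encodings). Its curves pass mostly through \emph{virtual} stations, which are taken from a tree that depends only on the input. A virtual station has a short name if it lies a few levels below a tree node that has already been named. The main difficulty is that different parts of a curve may need different tree nodes. We prove that when this happens on a substantial part of the solution, a few coarser cuts reduce an entropy potential. The potential bounds the total loss from these coarser cuts.

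To our knowledge, SPACE is the first approximation scheme for the overlapping problem of \cite{CXRZ}. We do not obtain polynomial time, and the contribution is theoretical.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} gives the model. Section \ref{sec:space} presents SPACE, its guarantee and the hardness result. Section \ref{sec:learn} treats unknown demand, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
Constant-factor algorithms are known for caching and service placement when each request is routed to the most useful server \cite{Femto,PWHH}. In the model of \cite{CXRZ}, the channel decides the routing instead. This makes placement an assortment problem with ranking preferences. For unrestricted rankings, that problem is hard to approximate within $N^{1-\xi}$ for every $\xi>0$ \cite{AFLS}.

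The closest work consists of quasi-polynomial approximation schemes based on cheap balanced cuts. The method is due to Adamaszek and Wiese, and was developed for weighted independent sets of polygons in \cite{AHW}. It was applied to weighted covering by pseudodisks and halfspaces in \cite{MRR}. Marx and Pilipczuk \cite{MP} separated the Voronoi diagram of the unknown solution to obtain exact algorithms, and \cite{PLW} combined this with sampling. Recently, Bonnet and Chang \cite{BC} gave a quasi-polynomial scheme for weighted independent set in every hereditary class with strongly edge-sublinear separators. Our recursion follows the geometric papers, and the planar lemma that we use is a variant of the separator theorems in \cite{LT,Miller,Djidjev}.

The idea of describing a boundary at low precision appears in Arora's portals \cite{Arora}. Chuzhoy and Ene \cite{CE} used grid-aligned cuts to reach time $n^{(\log\log n)^{O(1)}}$ for \emph{unweighted} independent sets of axis-parallel rectangles. Neither method applies directly here. Our profits are arbitrary, and an arbitrarily small displacement of a station can change the association of many users. Our tree uses containers for halfspaces, as in the protocols of Braverman, Kol, Moran and Saxena \cite{BKMS}. The new ingredient is the construction and analysis of compressed cuts in Lemma \ref{lem:main}.

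On the learning side, regret relative to an approximation oracle comes from \cite{CWY}. Optimistic algorithms for contextual combinatorial bandits with smooth rewards were analyzed in \cite{NET}. Section \ref{sec:learn} applies these known ideas.

\section{System Model}\label{sec:model}
\subsection{Edge System and User Association}
There are $N$ SBSs. SBS $n$ stands at $s_n\in\R^2$ and has antenna height $h_n$. In a given time slot, user $m$ is at $y_m\in\R^2$. For each user, the channel gain is a strictly decreasing function of the distance
$(\|y_m-s_n\|^2+h_n^2)^{1/2}$.
We assume that no user is equally far from two antennas. Breaking ties by a fixed priority order amounts to a small change of the heights.

The ASP rents a set $S$ of at most $b$ SBSs. As in \cite[Sec.~V]{CXRZ}, user $m$ joins the SBS $n_m(S)\in S$ with the best gain.

\subsection{ASP Utility Model}
If user $m$ joins SBS $n$, the ASP earns $u_{n,m}\ge0$. In \cite{CXRZ}, this profit is the delay reduction $\tilde u_{n,m}$ times the expected demand. We set it to zero if the SBS is outside the user's range or slower than the cloud, in which case the task goes to the cloud. We assume nothing else about the profits. The utility is
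\begin{equation}
U(S)=\sum_m u_{n_m(S),m},\qquad U(\emptyset)=0 .
\end{equation}

\subsection{Problem Formulation}
The placement problem of one time slot is
\begin{equation}
\textbf{P1:}\qquad \max_{S}\ U(S)\quad\text{s.t.}\quad |S|\le b .
\end{equation}
All input numbers are rational. We first solve \textbf{P1} with known profits.

\section{Edge Service Placement with Compressed Cuts}\label{sec:space}
\subsection{Lifting and Codebook}
Identify SBS $n$ with the point $(s_n,\|s_n\|^2+h_n^2)\in\R^3$, and call these points \emph{sites}. User $m$ then joins the rented site that maximizes the linear function $f_m(z)=\langle(2y_m,-1),z\rangle$. This function lets the user rank all points of $\R^3$. Let $W_0$ be the vertex set of a tetrahedron whose third coordinates are so large that every user ranks $W_0$ below all sites.

The virtual stations come from the following tree, which we call the \emph{codebook}.

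\begin{lemma}[Codebook]\label{lem:code}
In polynomial time, one can build a rooted tree of constant degree and depth $O(\log N)$ with the following properties. Each node $v$ has a set $C_v$ of sites and a point $z_v\in\R^3$. The root has all the sites. For every nonempty $X\subseteq C_v$, either $z_v\in\conv X$, or $X\subseteq C_{v'}$ for some child $v'$ of $v$.
\end{lemma}

The algorithm uses only sites, codebook points and $W_0$. Users break ties among these points lexicographically. This is equivalent to a small perturbation of $f_m$, so we assume that $f_m$ takes distinct values at distinct such points.

\subsection{Algorithm Structure}
\begin{definition}[State]
A state is a triple $\sigma=(W,F,\mathcal H)$. Here $W\supseteq W_0$ is a finite set of points and $F\subseteq W$ is a set of sites. The set $\mathcal H$ consists of at most $2|W|$ closed halfspaces, each containing $W$ and bounded by a plane through three noncollinear points of $W$. The region of the state is $R=(\bigcap\mathcal H)\setminus\conv W$.
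\end{definition}

The points of $W$ form the boundary of a subproblem. Those in $F$ are rented, and the others attract users but earn nothing. Let $U(S\mid Q)$ be the total profit of the users whose favorite point of $S\cup Q$ lies in $S$. This quantity is nonincreasing in $Q$. The \emph{gain} of a set $S\subseteq R$ of sites is
\begin{equation}
G_\sigma(S)=U(F\cup S\mid W)-U(F\mid W).
\end{equation}

A \emph{description} of a state begins with a list of sites and tree nodes, at $O(\log N)$ bits each. Each point of $W\setminus W_0$ is then given by a position in this list and, for a tree node, a downward path at $O(1)$ bits per step. One bit per point specifies $F$, and triples of points specify $\mathcal H$.

SPACE is a dynamic program over the states that have descriptions of at most $B$ bits. It is shown in Algorithm \ref{alg}. It evaluates each candidate set directly, so it need not test whether the states that it combines fit together.

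\begin{algorithm}[htb]
\caption{SPACE}\label{alg}
\begin{algorithmic}[1]
\State Build the codebook and list all states with descriptions of at most $B$ bits.
\State Set $S(\sigma,j)\gets\emptyset$ for every listed $\sigma$ and $0\le j\le b$.
\For{$N$ passes}
\For{all listed $\sigma,\sigma',\sigma_1,\dots,\sigma_4$ and all $0\le j,j_1,\dots,j_4\le b$}
\State $S\gets(F_{\sigma'}\setminus F_\sigma)\cup\bigcup_{i=1}^4S(\sigma_i,j_i)$
\If{$S\subseteq R_\sigma$, $|S|\le j$ and $G_\sigma(S)>G_\sigma(S(\sigma,j))$}
\State $S(\sigma,j)\gets S$
\EndIf
\EndFor
\EndFor
\State \Return $S((W_0,\emptyset,\emptyset),b)$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Approximation Ratio}
\begin{theorem}[Guarantee for SPACE]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$, $\lambda=\lceil\log_2(N/\epsilon)\rceil$ and
\[
B=C\,\epsilon^{-2}\lambda^{15/8}\log_2^{C}(2\lambda/\epsilon).
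\]
Then SPACE returns a feasible solution of \textbf{P1} whose utility is at least $1-\epsilon$ times the optimum. It runs in time $2^{O(B)}$ times a polynomial in the input size.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

The exponent arises as follows, if we ignore $\epsilon$ and powers of $\log\lambda$. There are $\lambda$ levels of recursion, so an ordinary cut needs $\lambda$ points. We name $K$ tree nodes in full and reach almost every point of the cut in $K$ steps from one of them. This takes $K\lambda$ bits. The cut can also afford $K$ fully named sites, which is enough if the short names fail on at most a $(K/\lambda)^2$ fraction of the profit. If they fail on more, we make coarser cuts. These lose a $\sqrt\lambda/K$ fraction of the profit and reduce the entropy potential by $(K/\lambda)^2$. The potential grows by only $\lambda/K$ in total. Hence the coarser cuts lose $\lambda^{7/2}/K^4$, and $K=\lambda^{7/8}$ is the threshold.

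\subsection{Complexity and Scalability}
For fixed $\epsilon$, the factor $2^{O(B)}$ is $N^{(\log N)^{7/8+o(1)}}$. It does not depend on the number of users, the amount of overlap, or the precision of the input. The constants are large, and we do not propose SPACE for direct implementation. The planar layout is essential.

\begin{theorem}[Hardness in three dimensions]\label{thm:hard}
Suppose that users and antennas may lie anywhere in $\R^3$. For every $\xi>0$, it is NP-hard to approximate \textbf{P1} within $16/17+\xi$, even with profits in $\{0,1\}$ and $b=N$.
\end{theorem}
\begin{proof}See Appendix \ref{app:hard}.\end{proof}

\section{Edge Service Placement with Unknown Demand}\label{sec:learn}
We now return to the online problem. There are $T$ slots, each with at most $M$ users. Before deciding, the ASP sees the users' positions, the delay reductions $\tilde u^t_{n,m}\in[0,1]$ and the contexts $x^t_{n,m}\in[0,1]^{D_n}$, where $D_n\le D$. If user $m$ joins SBS $n$ and $\tilde u^t_{n,m}>0$, the ASP observes its demand. Given the past and the decision, the demands are independent, lie in $[0,1]$ and have means $\mu_n(x^t_{n,m})$.

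\begin{assumption}[H\"older Condition]\label{as:h}
There are $L>0$ and $\alpha\in(0,1]$ such that $|\mu_n(x)-\mu_n(x')|\le L\|x-x'\|_\infty^\alpha$ for all $n,x,x'$.
\end{assumption}

Let $U^t$ be the utility with profits $\tilde u^t_{n,m}\mu_n(x^t_{n,m})$, let $S^{*t}$ be its optimal placement, and let $S^t$ be the ASP's placement. The regret is
\[
R_\epsilon(T)=\sum_{t=1}^T\mathbb E\left[(1-\epsilon)U^t(S^{*t})-U^t(S^t)\right].
\]

Divide each context space into cubes of side $1/h$. There are at most $J=Nh^D$ cubes in all. Put $\iota=\ln(2JMT)$. A cube with $k\ge1$ observations and sample mean $\hat d$ has index $\min\{1,\hat d+\sqrt{\iota/k}\}$, rounded up to a multiple of $1/(MT)$. A cube without observations has index $1$. In each slot, the ASP runs SPACE with the indices in place of the unknown means.

\begin{theorem}[Bound for $R_\epsilon(T)$]\label{thm:regret}
Under Assumption \ref{as:h},
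\[
R_\epsilon(T)\le 2LMTh^{-\alpha}+6\sqrt{\iota JMT}+2JM+2 .
\]
For $h=\lceil T^{1/(2\alpha+D)}\rceil$, this is $O(T^{\frac{\alpha+D}{2\alpha+D}}\sqrt{\log T})$ as a function of $T$.
\end{theorem}
\begin{proof}See Appendix \ref{app:regret}.\end{proof}

This is the usual exponent for H\"older contextual bandits. SEEN-O has the larger exponent $\frac{2\alpha+D}{3\alpha+D}$ and takes exponential time per slot, but its benchmark is the full oracle utility.

\section{Conclusion}\label{sec:concl}
We showed that edge service placement with overlapping coverage can be approximated arbitrarily well in planar networks of any density, in less time than the standard separator recursion needs. Two questions remain. The first is whether there is a polynomial-time approximation scheme. We have no reason to believe that the exponent $7/8$ is optimal. The second is whether compressed cuts also speed up the schemes for weighted geometric packing and covering.

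\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We use the following published facts about $\R^3$.

\begin{itemize}
\item[(F1)] Every finite set $C$ has a \emph{centerpoint} $z$: each open halfspace that misses $z$ contains at most $\frac34|C|$ points of $C$ \cite[Sec.~1.4]{MatBook}. One can be found in polynomial time by linear programming.
\item[(F2)] Every finite set $C$ can be divided in polynomial time into $O(1)$ classes such that, for each open halfspace, the classes with points both inside and outside it have total size at most $|C|/8$. This is the partition theorem \cite{Mat} with a large constant number of classes. Sets of bounded size are divided into single points.
\item[(F3)] There is $c_0\in(0,1)$ such that, for any $n$ points in general position and any $\theta\in(0,1)$, there are $O(1/\theta)$ subsets of size at least $c_0\theta n$, one of which is contained in every halfspace that contains at least $\theta n$ of the points \cite{MR}.
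\item[(F4)] For any distribution on a finite set and $K\ge2$, a sample of $r=O(K\log K)$ independent points meets every open halfspace of probability more than $1/K$, with probability at least $1/2$ \cite{HW}.
\item[(F5)] Say that a point \emph{sees} a boundary triangle of a polytope if it lies strictly beyond the plane of the triangle. In a triangulation of the boundary, the triangles seen by an outside point form a nonempty set that is connected through shared edges \cite[Sec.~8.2]{Ziegler}.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Let $z_v$ be a centerpoint of $C_v$, and divide $C_v$ by (F2). The children of $v$ are the nonempty unions of classes that have at most $\frac78|C_v|$ points. If $z_v\notin\conv X$, some open halfspace contains $X$ and misses $z_v$. The classes that meet it have at most $(\frac34+\frac18)|C_v|$ points, so their union is a child containing $X$. The degree is constant and the depth is at most $\log_{8/7}N$. Hence the tree has polynomial size.
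\end{proof}

\subsection{A Single Cut}
The \emph{boundary} of a set of faces in a plane multigraph consists of the edges that separate it from the other faces. If the nodes have lengths $\ell_v$, the \emph{cost} of the set is the sum of $\ell_u+\ell_v$ over its boundary edges $uv$.

\begin{lemma}[Planar separation]\label{lem:planar}
Consider a connected plane multigraph whose faces have at most three sides. Let the nodes have positive lengths, put $\Sigma=(\sum_v\ell_v^2)^{1/2}$, and let the faces have nonnegative weights of sum $1$. There is a set of faces of cost at most $20\Sigma$ and weight at least $0.1$, which is either a single face or has weight at most $0.9$.
\end{lemma}

\begin{proof}
A single face costs at most $6\Sigma$, so assume that all faces have weight below $0.1$. Fix a root. Let $d(v)$ be the least total length of a path from the root to $v$, including both ends, and take a shortest-path tree. The non-tree edges form a spanning tree of the dual graph, of degree at most three. Removing a centroid of this dual tree leaves a component $\mathcal D$ of weight in $[0.3,0.5]$. The boundary of $\mathcal D$ is a cycle, contained in one non-tree edge $e$ and the two tree paths from the root to its ends.

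Call a node $v$ \emph{before} $s$ if $d(v)<s$, \emph{beyond} $s$ if $d(v)-\ell_v\ge s$, and \emph{at} $s$ otherwise. No edge joins a node before $s$ to a node beyond $s$, and so no face contains both. The total length of the nodes at $s$ has integral $\Sigma^2$. For each $i\ge1$ we can therefore choose $s_i\in(i\Sigma,(i+1)\Sigma)$ where this total is at most $\Sigma$. Put $s_0=0$.

Fix a face $f_0$ at the root and a face $f$ at $e$. For $i\ge1$, let $\mathcal A_i$ be the dual component of $f_0$ among the faces with no node beyond $s_i$. Let $\mathcal F_i$ be the dual component of $f$ among the faces outside $\mathcal A_i$, or the empty set if $f\in\mathcal A_i$. If $\mathcal F_i$ is nonempty, both it and its complement are connected, so its boundary is a simple cycle. Each edge of this cycle lies between a face with a node beyond $s_i$ and a face without one. Its ends are therefore at $s_i$, and $\mathcal F_i$ costs at most $2\Sigma$.

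Let $\mathcal F_0$ be the set of all faces. The sets $\mathcal F_i$ decrease to the empty set. If one has weight in $[0.1,0.9]$, we are done. Otherwise, for some $i$, the weight of $\mathcal F_i$ exceeds $0.9$ and that of $\mathcal F_{i+1}$ is below $0.1$. Then $\mathcal E=(\mathcal D\cap\mathcal F_i)\setminus\mathcal F_{i+1}$ has weight in $[0.1,0.5]$.

Consider a node on one of the two tree paths. If it is before $s_i$, following the path to the root shows that all its faces lie in $\mathcal A_i$. If it is beyond $s_{i+1}$, following the path to $e$ shows that all its faces lie in $\mathcal F_{i+1}$. In both cases it is not on the boundary of $\mathcal E$. On each path, the remaining nodes have total length at most $s_{i+1}-s_i+2\Sigma\le4\Sigma$. Hence $\mathcal E$ costs at most $16\Sigma+4\Sigma$.
\end{proof}

We may assume that the optimum is positive, and we scale it to $1$. Fix an optimal set $S^*$ of minimum size. The \emph{weight} $\nu(p)$ of $p\in S^*$ is the profit that it earns in $S^*$. By minimality $\nu(p)>0$, so $p$ is the favorite point of some user in $S^*\cup W_0$. In particular,
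\begin{equation}\label{eq:extreme}
\text{every $p\in S^*$ is an extreme point of $\conv(S^*\cup W_0)$.}
\end{equation}

A \emph{piece} is a state with $W\subseteq W_0\cup\conv S^*$ and $F=W\cap S^*$, together with a set $Y\subseteq S^*\cap R$ of \emph{live} sites. Its weight is $\nu(Y)$. Within a piece, the weight of a halfspace means the weight of the live sites in it.

\begin{lemma}[Cutting a piece]\label{lem:cut}
Consider a piece with $Y\neq\emptyset$ and a nonempty set $W^\circ\subseteq W$. Let $A\subseteq\conv Y$ be a finite set such that every open halfspace missing $W\cup A$ has weight at most $\delta\nu(Y)$. Let $n_1=|W\cup A|$. Suppose that $n_2$ of these points are marked, including all of $W^\circ$. Then there are a set $W'$ with $W\subseteq W'\subseteq W\cup A$ and at most four pieces, with data $W_i,R_i$ and $Y_i=Y\cap R_i$, that satisfy the following.
\begin{itemize}
\item[(i)] $W_i\subseteq W'$ and $R_i\subseteq R$. Every segment from a point of $R_i$ to a point of $W'$, or of another region $R_j$, meets $\conv W_i$.
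\item[(ii)] $\nu(Y_i)\le0.9\,\nu(Y)$. The sites of $Y$ outside $W'\cup\bigcup_iY_i$, which we call lost, have weight $O(\delta\sqrt{n_1})\,\nu(Y)$.
\item[(iii)] $W'\setminus W$ has $O(\sqrt{n_1})$ points, of which $O(\sqrt{n_2})$ are marked. Moreover, $|W_i\cap W^\circ|\le0.9|W^\circ|+O(\sqrt{n_2})$.
\end{itemize}
\end{lemma}

By (i), the regions $R_i$ are disjoint from each other and from $W'$. Also, an open halfspace that misses $W'$ meets at most one of them.

\begin{proof}
\emph{The curves.} Triangulate the boundary of $\conv(W\cup A)$ using its extreme points. Draw a graph on this surface whose nodes are the vertices and the centers of the triangles. Join each center to the three vertices of its triangle, and across the shared edges to the three neighboring centers. Every face of this graph has three sides and lies in the union of two adjacent triangles.

For each triangle with a marked vertex, contract one edge from its center to such a vertex. These edges form a forest, so the faces are preserved. Give length $\sqrt{n_1/n_2}$ to the nodes containing a marked vertex and length $1$ to the others. Then $\Sigma=O(\sqrt{n_1})$.

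Fix a point $o$ in the interior of $\conv W_0$. All rays below start at $o$. Place the weight of each live site on a face met by the ray through it, and apply Lemma \ref{lem:planar}. Apply it a second time with equal weights on the points of $W^\circ$. This gives two sets of faces.

Call a triangle \emph{neutral} if, before contraction, its center is on the boundary of one of these two sets. Both boundaries lie within the neutral triangles. A boundary has even degrees, and at most one edge at each center was contracted. Hence each neutral triangle contributes the length of its node to one of the two costs. There are therefore $O(\sqrt{n_1})$ neutral triangles, and $O(\sqrt{n_2})$ of them have a marked vertex.

A ray that misses all neutral triangles has one of four \emph{sides}, determined by membership in the two sets of faces. The side is locally constant. If one of the sets is a single face, no such ray meets it. In all cases, the rays of one side pass through live sites of weight at most $0.9\,\nu(Y)$ and through at most $0.9|W^\circ|$ points of $W^\circ$.

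\emph{The new pieces.} Let $W'$ consist of $W$ and the vertices of the neutral triangles. These triangles lie on the boundary of $\conv W'$. Extend them to a triangulation of that boundary on its extreme points. Each non-neutral triangle of it has a side, namely that of the rays through its interior. Two non-neutral triangles that share an edge have the same side.

Let $\mathcal T_i$ be the set of triangles of side $i$ that do not lie in the bounding plane of a member of $\mathcal H$. Omit $i$ if this set is empty. Let $\mathcal B_i$ be the set of other triangles that share an edge with a member of $\mathcal T_i$. Each of them is neutral or has side $i$, so none belongs to any $\mathcal T_j$.

Let $W_i$ consist of $W_0$ and the vertices of $\mathcal T_i\cup\mathcal B_i$. Extend $\mathcal T_i\cup\mathcal B_i$ to a triangulation of the boundary of $\conv W_i$. Let $\mathcal H_i$ consist of the inner halfspaces of its triangles outside $\mathcal T_i$. In both triangulations, $\mathcal B_i$ separates $\mathcal T_i$ from all remaining triangles. By (F5), the following are equivalent for a point $z$:
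\begin{itemize}
\item $z\in R_i$;
\item $z$ sees a triangle of $\mathcal T_i$ and none of $\mathcal B_i$;
\item $z\notin\conv W'$, and all triangles of $\conv W'$ that it sees are in $\mathcal T_i$.
\end{itemize}

\emph{Proof of (i).} Each member of $\mathcal H$ contains $W$ and $\conv Y$, and hence $W'$. Its bounding plane therefore contains a triangle of $\conv W'$, and this triangle is not in $\mathcal T_i$. No point of $R_i$ sees it. Thus $R_i\subseteq R$.

Now let $z\in R_i$, and let $y$ lie in $W'$ or in another $R_j$. Neither point sees a triangle of $\mathcal B_i$, so no point of the segment $zy$ does. Suppose that the segment misses $\conv W_i$. By (F5), each of its points sees either a triangle of $\mathcal T_i$ or a triangle of $\conv W_i$ outside $\mathcal T_i$, but not both. Both conditions are open. The first holds at $z$ and fails at $y$, which contradicts the connectedness of the segment.

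\emph{Proof of (ii) and (iii).} A live site outside $W'$ is outside $\conv W'$ by \eqref{eq:extreme}. It sees no triangle in a bounding plane of $\mathcal H$. If it also sees no neutral triangle, it lies in some $R_i$ by (F5). The open halfspace beyond a neutral triangle misses $W\cup A$, so it has weight at most $\delta\nu(Y)$. This bounds the lost weight.

A point of $R_i$ sees every triangle of $\conv W'$ met by the ray through it. This ray therefore has side $i$, and $\nu(Y_i)\le0.9\,\nu(Y)$. Finally, each point of $W_i$ belongs to $W_0$, is a vertex of a neutral triangle, or lies on a ray of side $i$. Together with the counts of neutral triangles, this gives (iii).
\end{proof}

\subsection{Cuts with Short Descriptions}
To apply Lemma \ref{lem:cut}, we will choose one point from the convex hull of each of the following groups.

\begin{lemma}[Groups]\label{lem:groups}
Consider a piece, scaled so that $\nu(Y)=1$, and let $\theta\in(0,1)$. There are $O(1/\theta)$ subsets of $Y$, called groups, each of weight at least $c_0\theta$, such that:
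\begin{itemize}
\item[(a)] every open halfspace that misses $W$ and has weight above $\theta$ contains a group;
\item[(b)] every group is a single site, or lies in an open halfspace that misses $W$ and has weight at most $2\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
For each subset of $Y\cup W$ cut out by an open halfspace, fix one such halfspace whose plane avoids $Y\cup W$. The weights are rational. Replace each live site by a number of copies proportional to its weight. Put the copies in general position, and so close to the site that none of the fixed planes separates them from it. Apply (F3), and replace each resulting subset by the set of sites that have a copy in it. Add each site of weight above $\theta$ as a group, and discard all groups that violate (b).

Consider a halfspace as in (a). If it contains a site of weight above $\theta$, we are done. Otherwise, perturb it without changing which points of $Y\cup W$ it contains, so that the live sites have distinct distances to its plane. Shrink it by translation until its weight is in $(\theta,2\theta]$. It still contains one of the subsets, and that subset satisfies (b).
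\end{proof}

\begin{lemma}[Decomposition]\label{lem:main}
There is a rooted tree of pieces, of depth at most $N$, with the following properties. The root has state $(W_0,\emptyset,\emptyset)$ and live set $S^*$. Each inner piece is split into its children by Lemma \ref{lem:cut}. All the states, and all the triples $(W',W'\cap S^*,\emptyset)$, have descriptions of at most $B$ bits. The sites of $S^*$ that never enter a set $W'$ have total weight at most $\epsilon$.
\end{lemma}

\begin{proof}
Let $g$ be a large integer, to be chosen at the end, and put
\[
a=\lceil\lambda^{7/8}\rceil,\quad K=ga,\quad w=g\lambda,\quad
\theta=w^{-2},\quad \phi=K^2/w^2,\quad \tau=1200\,r\theta .
\]
Here $r=O(K\log K)$ comes from (F4). The notation $\tO$ hides absolute constants and fixed powers of $\log w$. We have $w^{7/8}\le K\le w$, and $\tau<1$ for large $g$.

Each live site $p$ has an \emph{anchor}, which is a codebook node $c$ with $p\in C_c$. Initially every anchor is the root. For a set $X$ of live sites, let $X_c$ denote those with anchor $c$. The potential of a live set is
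\[
\Psi(Y)=\sum_c\nu(Y_c)\left(1+\ln\frac{\nu(Y)}{\nu(Y_c)}\right).
\]
Thus $\Psi(Y)/\nu(Y)$ is one plus the entropy of the anchor of a random live site.

Suppose that one or several cuts split $Y$ into live sets $Y^1,Y^2,\dots$ and a set $Y^0$ of sites that are lost or enter a set $W'$. Put $x_{ic}=\nu(Y^i_c)$ and $y_{ic}=\nu(Y^i)\nu(Y_c)/\nu(Y)$. These two arrays have the same sum, and $\Psi(Y^0)\ge\nu(Y^0)$. Hence
\begin{equation}\label{eq:drop}
\Psi(Y)-\sum_{i\ge1}\Psi(Y^i)\ \ge\ \nu(Y^0)+\sum_{i\ge0}\sum_c\left(x_{ic}\ln\frac{x_{ic}}{y_{ic}}-x_{ic}+y_{ic}\right).
\end{equation}
Every summand is nonnegative, so cuts never increase the total potential. A summand is at least $x_{ic}$ if $x_{ic}\ge e^2y_{ic}$.

Along each branch, divide the cuts into consecutive \emph{blocks} of $\Lambda=\lceil\log_{10/9}K^2\rceil$ cuts. In every cut, let $W^\circ$ be the set of points that have been in $W$ since the current block began. These points are always marked.

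The construction proceeds in rounds. A piece of weight at most $\epsilon/(2N)$ at the start of a round becomes a leaf. Any other piece goes through Steps 1 and 2, and then through Step 3 or Step 4. Within a round, we scale the weights so that $\nu(Y)=1$.

\emph{Step 1: moving anchors.} Form the groups of Lemma \ref{lem:groups}. For a group $X$, call a nonempty class $X_c$ \emph{near} if $z_v\in\conv X_c$ for some node $v$ in the subtree of $c$, at most $a$ levels below $c$. If $X_c$ is not near, Lemma \ref{lem:code} gives a node $v$ exactly $a$ levels below $c$ with $X_c\subseteq C_v$.

While some group $X$ has more than half of its weight in classes that are not near, move the anchors of all these classes down to such nodes. Each site can move $O(\lambda/a)$ times, so the process ends. Afterwards, the union $X'$ of the near classes of any group $X$ has weight at least $c_0\theta/2$.

In one move, the new anchor of a site is a function of its old anchor and of whether it belongs to $X$. So the entropy grows by at most the entropy of that indicator, which is at most $\nu(X)\ln(e/\nu(X))=O(\nu(X)\log w)$. Sites of weight at least $\nu(X)/2$ move. Summing over the whole construction, in the original units, we find that
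\begin{equation}\label{eq:rise}
\text{the total increase of the potential is }\tO(\lambda/a).
\end{equation}

\emph{Step 2: concentrated sets.} Call a nonempty set $E$ \emph{concentrated} if $E\subseteq X_c$ for some group $X$ and anchor $c$, and $\nu(E)\ge\tau\nu(Y_c)$. Choose a maximal family of disjoint concentrated sets, and let $Z$ be its union. By maximality,
\begin{equation}\label{eq:spread}
\nu(X_c\setminus Z)\le\tau\nu(Y_c)\quad\text{for all groups $X$ and anchors $c$.}
\end{equation}

\emph{Step 3: a fine cut, if $\nu(Z)\le\phi$.} We use a simple observation. If each of $k$ sets has probability at least $\rho$, then some $\lceil\rho^{-1}\ln(2k)\rceil$ points meet them all, because a random sample of this size does so with positive probability.

First consider the groups with $\nu(X'\cap Z)\ge c_0\theta/4$. Sampling from $Z$ shows that $\tO(\phi/\theta)=\tO(K^2)$ live sites meet all these groups. Put these sites in $A$ and mark them.

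Every other group has $\nu(X'\setminus Z)\ge c_0\theta/4$. By \eqref{eq:spread}, the anchors $c$ that occur in $X'$ satisfy
\[
\sum_c\nu(Y_c)\ge\frac{c_0\theta}{4\tau}=\Omega(1/r).
\]
Hence there is a list of $\tO(K)$ anchors that includes the anchor of a near class of each such group. For each such group, add to $A$ the corresponding codebook point in $\conv X_c$.

Now $A\subseteq\conv Y$ has $\tO(w^2)$ points and meets the convex hull of every group. By Lemma \ref{lem:groups}(a), we can apply Lemma \ref{lem:cut} with $\delta=\theta$. This ends the round.

\emph{Step 4: a coarse phase, if $\nu(Z)>\phi$.} Keep the anchors fixed, and cut repeatedly until every resulting piece has weight at most $\tau/15$. For each cut, let $A$ be a sample of $r$ live sites of the piece being cut, drawn in proportion to weight and conditioned on the event in (F4). Mark all of $A$, and apply Lemma \ref{lem:cut} with $\delta=1/K$. Each branch has $O(\log w)$ such cuts.

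Call a member $E$ of the family from Step 2 \emph{intact} if it meets at most one of the final live sets. We claim that this has probability at least $1/2$. This is clear if $E$ is a single site. Otherwise, by Lemma \ref{lem:groups}(b), $E$ lies in an open halfspace $H$ that misses $W$ and has weight at most $2\theta$. As long as no sample falls in $H$, each cut leaves at most one child region that meets $H$. Follow this branch. In a piece of weight $\mu$, the conditioned sample meets $H$ with probability at most $4r\theta/\mu$. The weights of the pieces that are cut exceed $\tau/15$, and each is at most $0.9$ times the previous one. Their reciprocals therefore sum to at most $150/\tau$. So $H$ is hit with probability at most $600r\theta/\tau=1/2$, as claimed.

Fix an outcome in which the intact sets have total weight at least $\phi/2$. Consider an intact set $E$ with anchor $c$. At least half of its weight lies in $Y^0$, or in one final live set $Y^i$. In the second case,
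\[
x_{ic}\ge\frac{\tau}{2}\,\nu(Y_c)\ge 7.5\,\nu(Y^i)\nu(Y_c)>e^2y_{ic}.
\]
The sets $E$ are disjoint, so \eqref{eq:drop} shows that the phase lowers the potential by at least $\phi/4$ times the weight of the piece. The initial potential is $1$. By \eqref{eq:rise},
\begin{equation}\label{eq:phases}
\text{the pieces that start a coarse phase have total weight }\tO\left(\frac{\lambda}{a\phi}\right).
\end{equation}

\emph{The length of the descriptions.} We prove by induction along each branch that $|W|\le K^2$. While this holds, every cut has $n_1=\tO(w^2)$ and $n_2=\tO(K^2)$. By Lemma \ref{lem:cut}(iii), the cut adds $\tO(w)$ points, of which $\tO(K)$ are marked. It also replaces $|W^\circ|$ by at most $0.9|W^\circ|+\tO(K)$. At the end of a block we therefore have $|W^\circ|\le0.9^\Lambda K^2+\tO(K)=\tO(K)$.

Consequently, every set $W$ or $W'$ consists of points added in the last $2\Lambda$ cuts and $\tO(K)$ further points. Its size is $\tO(w)$. For large $g$ this is at most $w^{7/4}\le K^2$, which completes the induction.

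To describe such a set, list the $\tO(K)$ further points, and the marked sites and listed anchors of the last $2\Lambda$ cuts. This takes $\tO(K\lambda)$ bits. Every remaining point is at most $a$ levels below a listed anchor, so these points take $\tO(wa)$ bits. The sets $F$ and $\mathcal H$ take $\tO(w)$ bits. The total is $\tO(g\lambda^{15/8})$.

\emph{The lost weight.} Each cut multiplies the weight by at most $0.9$. So the live sets shrink strictly, the depth is at most $N$, and each branch has $O(\lambda)$ rounds. The leaves have disjoint live sets, of total weight at most $\epsilon/2$.

A fine cut loses a fraction $\tO(\theta w)=\tO(1/w)$ of its piece. Pieces in the same round have disjoint live sets, so all fine cuts together lose $\tO(\lambda/w)=\tO(1/g)$.

A cut in a coarse phase has $n_1\le|W|+r=\tO(w)$ and $\delta=1/K$. So a phase loses a fraction $\tO(\sqrt w/K)$ of its piece. By \eqref{eq:phases}, all phases together lose
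\[
\tO\left(\frac{\lambda}{a}\cdot\frac{w^2}{K^2}\cdot\frac{\sqrt w}{K}\right)
=\tO\left(\frac{\lambda^{7/2}}{a^4\sqrt g}\right)=\tO\left(\frac1{\sqrt g}\right).
\]

Choose $g=\lceil C_1\epsilon^{-2}\log_2^{C_1}(2\lambda/\epsilon)\rceil$ with a large absolute constant $C_1$. Then the cuts lose at most $\epsilon/2$. For large $C$, the descriptions have at most $B$ bits.
\end{proof}

\subsection{Correctness of the Dynamic Program}
\begin{proof}[Proof of Theorem \ref{thm:main}]
There are $2^{O(B)}$ listed states, which gives the running time. The output has at most $b$ sites by construction.

We first show that gains add across a cut. In Lemma \ref{lem:cut}, put $F'=W'\cap S^*$ and $F_i=W_i\cap S^*$. Let $Q_i\subseteq R_i\cup\conv W_i$ be finite sets of points, and let $S_i\subseteq Q_i\cap R_i$ be sets of sites. We claim that
\begin{equation}\label{eq:add}
\begin{split}
&U\Big(F'\cup\bigcup_iS_i\ \Big|\ W'\cup\bigcup_iQ_i\Big)-U(F'\mid W')\\
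&\qquad=\sum_i\big[U(F_i\cup S_i\mid W_i\cup Q_i)-U(F_i\mid W_i)\big].
\end{split}
\end{equation}
Fix a user, and call $i$ \emph{active} if the user prefers some $z\in Q_i$ to all of $W_i$. An inactive index contributes nothing for this user on the right. If no index is active, the user contributes nothing on the left either.

Suppose that $i$ is active. Then $z\in R_i$. By Lemma \ref{lem:cut}(i), the user prefers no point of $W'$, and no point of another $R_j$, to its favorite in $W_i$. So its favorites in $W_i$ and in $W'$ agree. If another index $j$ were active, the same argument would give a point of $R_j$ preferred to all of $W'$, which is impossible. Hence the user's favorites in $W_i\cup Q_i$ and in $W'\cup\bigcup_jQ_j$ also agree. The user contributes equally to both sides, and \eqref{eq:add} follows.

Now take the tree of Lemma \ref{lem:main}. For a piece with state $\sigma$, let $Q_\sigma\subseteq\conv Y$ be the set of points added by all cuts in its subtree. Put $S_\sigma=Q_\sigma\cap S^*$. By \eqref{eq:extreme}, $S_\sigma\subseteq Y$. Define
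\[
G^*_\sigma=U(F\cup S_\sigma\mid W\cup Q_\sigma)-U(F\mid W).
\]
This is zero at a leaf. At an inner piece, \eqref{eq:add} gives
\[
G^*_\sigma=U(F'\mid W')-U(F\mid W)+\sum_iG^*_{\sigma_i}.
\]

We show by induction on the height $k$ of a piece that $S(\sigma,|S_\sigma|)$ has gain at least $G^*_\sigma$ after $k$ passes. For a leaf, the empty set suffices. For an inner piece, pass $k$ tries the set $S=(F'\setminus F)\cup\bigcup_iS_i$, where $S_i=S(\sigma_i,|S_{\sigma_i}|)$. This set lies in $R$ and has at most $|S_\sigma|$ sites. Monotonicity in the second argument and \eqref{eq:add} with $Q_i=S_i$ give
\begin{align*}
G_\sigma(S)&\ge U(F\cup S\mid W')-U(F\mid W)\\
&=U(F'\mid W')-U(F\mid W)+\sum_iG_{\sigma_i}(S_i)\ \ge\ G^*_\sigma .
\end{align*}

At the root, the gain equals the utility. Since $Q_\sigma\subseteq\conv S^*$, each site of $S_\sigma$ keeps all the users that it has in $S^*$. Therefore $G^*_\sigma\ge\nu(S_\sigma)\ge1-\epsilon$. The same candidate set is also tried with $j=b$, which completes the proof.
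\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}
\begin{proof}
We reduce from Max-Cut, which is NP-hard to approximate within $16/17+\xi$ \cite{Hastad}. We use the classical fact that points on the positive moment curve have a complete Delaunay graph. Place an antenna at $(i,i^2,i^3)$ for each vertex $i\in\{1,\dots,N\}$. For an edge $ij$, let
\[
P(t)=(t-i)^2(t-j)^2\big(t^2+2(i+j)t+1+3i^2+4ij+3j^2\big).
\]
The coefficients of $t^6,t^5,t^4$ are $1,0,1$. Hence there is a rational point $y$ such that $\|(t,t^2,t^3)-y\|^2-P(t)$ is constant in $t$. The last factor of $P$ is positive for $t>0$. So antennas $i$ and $j$ are equally far from $y$, and are strictly nearer to it than all the others.

Perturb $y$ to remove all ties and to make $j$ the nearer of the two. Place a user there, with profit $1$ at SBS $i$ and $0$ elsewhere. This user pays exactly when $i\in S$ and $j\notin S$. Add a second user with $i$ and $j$ exchanged. Then $U(S)$ is the size of the cut defined by $S$.
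\end{proof}

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}
\begin{proof}
Order the observations in each cube by slot and then by user. Their deviations from their means are martingale differences, each in an interval of length one. By the Azuma--Hoeffding inequality, the average of the first $k$ deviations exceeds $\sqrt{\iota/k}$ in absolute value with probability at most $2e^{-2\iota}$. The probability that this happens for some cube and some $k\le MT$ is at most $1/(MT)$. This event adds at most $1$ to the regret.

Suppose that it does not happen, and put $\beta=Lh^{-\alpha}$. Consider a context with mean $\mu$, in a cube that has $k$ observations at the start of the slot. Its index lies between $\mu-\beta$ and $\mu+\beta+\Delta_k+1/(MT)$, where $\Delta_0=1$ and $\Delta_k=\min\{1,2\sqrt{\iota/k}\}$. Applying Theorem \ref{thm:main} to the indices gives
\[
(1-\epsilon)U^t(S^{*t})-U^t(S^t)\le2M\beta+\frac1T+\sum\Delta_k ,
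\]
where the sum is over the users observed in slot $t$.

Each cube receives at most $2M$ observations in slots that start with $k<M$. If its $j$th observation occurs in a later slot, then $j\le k+M\le2k$. There are at most $MT$ observations in all. By the Cauchy--Schwarz inequality, the terms $\Delta_k$ sum to at most $2JM+4\sqrt{2\iota JMT}$. Summing over the slots proves the bound.
\end{proof}

\end{document}
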